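# A Circle Theorem for the Rank of a Single Normal Outlier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_0$ be the rank of $X_0\sim\mathcal N(\mu_0,\sigma_0^2)$ when it is pooled with $n$ independent $\mathcal N(\mu,\sigma^2)$ variables. The law of $R_0$ is usually handled by approximation. We show that it obeys an exact theorem of Lee–Yang type. For every $n$ and all variances, the zeros of $\mathbb Es^{R_0-1}$ lie inside the unit circle if $\mu_0>\mu$, on it if $\mu_0=\mu$, and outside it if $\mu_0<\mu$. Every nontrivial Fourier coefficient of the rank distribution grows strictly in modulus with $|\mu_0-\mu|$. When the means agree, the zeros are simple and move monotonically with $\sigma/\sigma_0$. The circle theorem fails with two outliers, and it fails for Laplace variables. We apply these results to rank histograms and obtain a sharp sub-Gaussian bound for $R_0$.

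## 1 Introduction

A forecaster who ranks an observation within an ensemble of predictions, and a lender who counts defaults driven by a common factor, often work with the same distribution (Hamill (2001), Vasicek (2002)). It also arises in the ranking model of Thurstone (1927) when one item differs from all the others. Labo (2024) computed its first two moments and its limits, and approximated it by a beta-binomial law. This paper looks for structure that the distribution has exactly.

Let $X_0\sim\mathcal N(\mu_0,\sigma_0^2)$ and $X_1,\dots,X_n\sim\mathcal N(\mu,\sigma^2)$ be independent, and put $R_0:=1+\sum_{i=1}^n\mathbf 1_{\{X_i\le X_0\}}$. We use Labo's parameters $\delta:=(\mu-\mu_0)/\sigma_0$ and $\rho:=\sigma/\sigma_0$. The rank distribution is encoded in the polynomial

$$G_{\rho,\delta}(s):=\sum_{k=1}^{n+1}\Pr(R_0=k)\,s^{k-1}.\tag{1}$$

Where do its $n$ zeros lie? Three solvable cases suggest an answer (see Labo (2024, §3.3) for the limits).

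- **No outlier:** $G_{1,0}(s)=(1+s+\dots+s^n)/(n+1)$.
- **A diffuse outlier:** $G_{\rho,\delta}(s)\to\Phi(\delta)+\Phi(-\delta)s^n$ as $\rho\to0^+$.
- **A concentrated outlier:** $G_{\rho,r\rho}(s)\to(\Phi(r)+\Phi(-r)s)^n$ as $\rho\to\infty$.

Here $\Phi$ is the standard normal distribution function. In all three cases, every zero $s$ satisfies

$$\operatorname{sign}(|s|-1)=\operatorname{sign}(\delta).\tag{2}$$

Our main result is that (2) holds for all $n$, $\rho$ and $\delta$.

Given $X_0$, the count $R_0-1$ is binomial with success probability $Z_{\rho,\delta}:=\Phi((X_0-\mu)/\sigma)$. With $W:=2Z_{\rho,\delta}-1$, this gives

$$G_{\rho,\delta}(s)=\Big(\frac{s-1}{2}\Big)^nP_n\Big(\frac{s+1}{s-1}\Big),\qquad P_n(z):=\mathbb E(z+W)^n.\tag{3}$$

The real part of $(s+1)/(s-1)$ has the sign of $|s|-1$. So (2) says that the zeros of $P_n$ lie in a half-plane or on its boundary. We prove this for all $n$ at once by locating the zeros of $\mathbb Ee^{tW}$.

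### 1.1 Zeros of Generating Functions

Lee and Yang (1952) proved that the generating polynomial of the number of positive spins in a zero-field Ising ferromagnet has its zeros on the unit circle. A symmetric law is now said to have the Lee–Yang property if its moment generating function has only imaginary zeros. Newman and Wu (2020) survey the subject, and Konstantopoulos, Patie and Sarkar (2024) give recent examples.

The differences $X_0-X_i$ do form a Gaussian ferromagnet, since their precision matrix has negative off-diagonal entries. The rank, however, sums their signs, whereas the ferromagnetic theorems concern sums of the spins themselves. Section 3.4 shows that ferromagnetism alone does not imply (2).

A second line of work starts from the shape of a density. For $\mathrm{Beta}(a,a)$, the centered characteristic function is a normalized Bessel function, which has only real zeros (Watson (1944, §15.25)). Labo's approximation therefore satisfies (2) at $\delta=0$, by Lemma B.1 below. For the true density of $W$, the monotonicity and convexity arguments of Pólya (1918) can be applied when $\rho\le1$, and when $\delta=0$ and $\rho^2\le2$. These are the closest earlier results that we know. They do not cover bell-shaped densities, which occur even at $\delta=0$ once $\rho^2>2$. We know of no earlier result that locates the zeros in the remaining parameter range, or that gives the monotonicity in Theorem 3.2.

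A third line of work concerns the probabilities themselves. At $\delta=0$ they are linear combinations of volumes of regular spherical simplices. These volumes satisfy Schläfli's differential recursion; see Kabluchko and Zaporozhets (2017, Proposition 1.10), and Plackett (1954) for general Gaussian orthants. Proposition 2.1 is a generating-function form of those identities. For the related rank of the sample mean, where the comparisons are negatively correlated, Chan, Kalai, Narayanan, Ter-Saakov and White (2025) prove ultra log-concavity.

Our proof borrows two classical ideas. One is Laguerre's extension of Descartes' rule of signs to Laplace transforms (Pólya and Szegő (1976, Part V)). The other, from Heilmann and Lieb (1972), is to track the real part of a ratio of consecutive partition functions.

### 1.2 Outline

Section 2 locates the zeros of the moment generating function of $Z_{\rho,\delta}$. Section 3 states the circle theorem, describes the effects of $\delta$ and $\rho$, and gives two counterexamples to extensions. Section 4 contains applications, and Section 5 concludes. The longer proofs are in Appendices A–C.

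## 2 The Transform of $\Phi((X_0-\mu)/\sigma)$

It is convenient to use the natural parameters $\lambda:=\rho^2$ and $h:=-\rho\delta$. Then $Y:=(X_0-\mu)/\sigma$ has law $\mathcal N(h/\lambda,1/\lambda)$, with density proportional to $e^{hx-\lambda x^2/2}$. Put $w:=2\Phi-1$, so that $W=w(Y)$, and define

$$M_\lambda(t):=\mathbb E_\lambda e^{tW},\qquad t\in\mathbb C.\tag{4}$$

The parameter $h$ is suppressed, and it stays fixed when $\lambda$ varies. Replacing $h$ by $-h$ replaces $M_\lambda(t)$ by $M_\lambda(-t)$.

### 2.1 Two Differential Identities

Multiplying the density of $Y$ by $w'$ raises $\lambda$ by one, up to normalization. This leads to the following identities, proved in Appendix A.

**Proposition 2.1.** *Let $e_j:=\mathbb E_\lambda w'(Y)^j>0$. Then*

$$\partial_hM_\lambda=\gamma_\lambda\,tM_{\lambda+1},\tag{5}$$

$$-\partial_\lambda M_\lambda=\alpha_\lambda\,tM_{\lambda+1}+\beta_\lambda\,t^2M_{\lambda+2},\tag{6}$$

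*where*

$$\gamma_\lambda:=\frac{e_1}{\lambda},\qquad\alpha_\lambda:=\frac{h(2\lambda+1)e_1}{2\lambda^2(\lambda+1)},\qquad\beta_\lambda:=\frac{e_2}{2\lambda(\lambda+1)}.$$

All three coefficients are positive when $h>0$.

### 2.2 A Zero-Free Half-Plane

The next theorem is the core of the paper. Appendix A contains its proof.

**Theorem 2.2.** *Let $\lambda>0$, $h>0$ and $\operatorname{Re}t\ge0$. Then $M_\lambda(t)\ne0$. If $t\ne0$, then also*

$$\operatorname{Re}\frac{tM_{\lambda+1}(t)}{M_\lambda(t)}>0.\tag{7}$$

The proof fixes $t$ and views $\lambda\mapsto M_\lambda(t)$ as a plane curve. For $\lambda>1$, this curve is a positive multiple of the Laplace transform of a spiral that turns in one direction. The rule of signs forces the curve to turn in one direction too. Equation (6) then limits how far it can turn in a unit step, and this keeps it away from the origin.

**Corollary 2.3.** *Every zero of $t\mapsto\mathbb Ee^{tZ_{\rho,\delta}}$ satisfies $\operatorname{sign}(\operatorname{Re}t)=\operatorname{sign}(\delta)$. For fixed $\rho$ and real $q\ne0$, the modulus $|\mathbb Ee^{iqZ_{\rho,\delta}}|$ is a strictly increasing function of $|\delta|$.*

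*Proof.* We have $\mathbb Ee^{tZ_{\rho,\delta}}=e^{t/2}M_\lambda(t/2)$. Theorem 2.2 and reflection give the first claim for $\delta\ne0$. Letting $h\to0$ from either side and applying Hurwitz's theorem gives it for $\delta=0$. By (5) and (7), $\partial_h\log|M_\lambda(iq/2)|>0$ for $h>0$. This modulus is continuous and even in $h$, which gives the second claim. ∎

Expanding the modulus at $q=0$ recovers the observation of Labo (2024, §2.1) that $\operatorname{Var}(Z_{\rho,\delta})$ does not increase with $|\delta|$. The corollary extends that observation to every frequency.

## 3 The Zeros of the Rank Polynomial

We now return to a finite in-group. Appendix B proves the three theorems of this section, and Appendix C proves Proposition 3.4. Reflecting all the observations gives the symmetry

$$G_{\rho,-\delta}(s)=s^nG_{\rho,\delta}(1/s).\tag{8}$$

### 3.1 The Circle Theorem

**Theorem 3.1.** *Let $n\ge1$ and $\rho>0$. All zeros of $G_{\rho,\delta}$ lie in $|s|<1$ if $\delta<0$, on $|s|=1$ if $\delta=0$, and in $|s|>1$ if $\delta>0$.*

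Thus all $n$ zeros cross the circle together, exactly when the two means coincide. For example, $R_0$ cannot be uniform modulo any integer $m\ge2$ unless $\mu_0=\mu$, because uniformity would make $e^{2\pi i/m}$ a zero.

### 3.2 Mean Effects

The values of $G_{\rho,\delta}$ on the circle are the Fourier coefficients of the rank distribution. Each responds monotonically to a shift in the mean.

**Theorem 3.2.** *Let $n\ge1$, $\rho>0$ and $0<\omega<2\pi$. Then $|G_{\rho,\delta}(e^{i\omega})|$ is a strictly increasing function of $|\delta|$.*

When $\rho$ is known, the modulus of any one such coefficient therefore determines $|\delta|$.

### 3.3 Variance Effects

With equal means, changing $\rho$ moves the zeros along the circle.

**Theorem 3.3.** *The zeros of $G_{\rho,0}$ are simple. Apart from $-1$ when $n$ is odd, they are $e^{\pm i\omega_k(\rho)}$, where $0<\omega_1(\rho)<\dots<\omega_{\lfloor n/2\rfloor}(\rho)<\pi$. Each $\omega_k$ is strictly increasing, and*

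$$\omega_k(0^+)=\frac{(2k-1)\pi}{n},\qquad\omega_k(1)=\frac{2k\pi}{n+1},\qquad\omega_k(\infty)=\pi.$$

In particular, $\sigma_0>\sigma$ confines the $k$th angle to the interval $\big((2k-1)\pi/n,\;2k\pi/(n+1)\big)$, whose length is less than $\pi/n$.

### 3.4 Two Counterexamples

Neither normality nor the restriction to one outlier can simply be dropped.

**Proposition 3.4.** *In each of the following models, with independent centered variables, $\mathbb Es^{R_0-1}$ has a zero off the unit circle for all sufficiently small $\epsilon>0$.*

1. *$X_0/\epsilon,X_1,\dots,X_5$ have the Laplace density $e^{-|x|}/2$.*
2. *$X_0\sim\mathcal N(0,\epsilon^2)$, $X_1,\dots,X_{15}\sim\mathcal N(0,1)$ and $X_{16}\sim\mathcal N(0,\epsilon^4)$.*

In the second model, the differences $X_0-X_i$ still form a Gaussian ferromagnet.

## 4 Applications

Section 4.1 treats the departure of the rank distribution from uniformity, and Section 4.2 bounds its tails.

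### 4.1 Rank Histograms

An ensemble forecast is commonly checked by comparing the histogram of $R_0$ with a flat one (Hamill (2001)). Pearson's statistic, divided by the number of independent cases, converges to

$$\chi^2(\rho,\delta):=(n+1)\sum_{k=1}^{n+1}\Big(\Pr(R_0=k)-\frac1{n+1}\Big)^2.$$

One might fear that a bias could partly hide an error in spread. In the normal model this never happens.

**Corollary 4.1.** *For every $n\ge1$ and $\rho>0$, the divergence $\chi^2(\rho,\delta)$ is a strictly increasing function of $|\delta|$.*

*Proof.* Parseval's identity gives $\chi^2(\rho,\delta)=\sum_{j=1}^n|G_{\rho,\delta}(e^{2\pi ij/(n+1)})|^2$. Theorem 3.2 applies to each term. ∎

The Fourier moduli also determine the chance that the outlier is the maximum. For $\delta\le0$, Theorem 3.1 and Jensen's formula give

$$\Pr(R_0=n+1)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\big|\mathbb Ee^{i\omega R_0}\big|\,d\omega\Big).$$

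For $\delta\ge0$, the right side equals $\Pr(R_0=1)$.

### 4.2 Concentration

By Labo (2024, §§2.1 and 3.1), the variance of $R_0$ at $\delta=0$ is

$$v_{n,\rho}:=\frac n4+\frac{n(n-1)}{2\pi}\arcsin\frac1{1+\rho^2}.$$

Appendix C shows that this number also controls the tails.

**Proposition 4.2.** *If $u\in\mathbb R$ and $u\delta\le0$, then $\mathbb Ee^{u(R_0-\mathbb ER_0)}\le\exp(v_{n,\rho}u^2/2)$.*

At $\delta=0$ the bound holds for all real $u$, and expansion at $u=0$ shows that $v_{n,\rho}$ is the best possible constant. Markov's inequality then gives, for $\epsilon>0$,

$$\Pr\big(|R_0-(n/2+1)|\ge\epsilon n\big)\le2\exp\Big(-\frac{\epsilon^2n^2}{2v_{n,\rho}}\Big).$$

Letting $\rho\to\infty$ recovers the limiting bound $2e^{-2\epsilon^2n}$ of Labo (2024, §5).

## 5 Discussion and Conclusions

The two parameters of the single-outlier model play separate roles in the geometry of the rank polynomial. The sign of the mean difference decides which side of the unit circle holds the zeros. When the means agree, the variance ratio moves the zeros monotonically along the circle. Both statements are exact for every sample size. In particular, the centered law of $Z_{\rho,0}$ has the Lee–Yang property for every $\rho>0$, as its beta approximation does.

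We leave two questions open. We have not bounded the distance from the zeros to the circle when $\delta\ne0$. We also do not know which other symmetric location-scale families satisfy (2). Proposition 3.4 excludes the Laplace family, and our proof depends on the Gaussian identities (5) and (6).

## Appendix A. Proofs of Proposition 2.1 and Theorem 2.2

*Proof of Proposition 2.1.* Put $g:=e^{tw}$, which is bounded together with its derivatives. Differentiating a Gaussian expectation in its mean $h/\lambda$ and its variance $1/\lambda$ gives

$$\partial_hM_\lambda=\frac{\mathbb E_\lambda g'(Y)}\lambda,\qquad-\partial_\lambda M_\lambda=\frac{h\,\mathbb E_\lambda g'(Y)+\frac12\mathbb E_\lambda g''(Y)}{\lambda^2}.\tag{9}$$

Since $w'(x)$ is proportional to $e^{-x^2/2}$, we have $\mathbb E_\lambda[w'(Y)^jf(Y)]=e_j\mathbb E_{\lambda+j}f(Y)$ for any $f$ of polynomial growth. Hence $\mathbb E_\lambda g'(Y)=te_1M_{\lambda+1}$. Gaussian integration by parts under $\mathbb E_{\lambda+1}$ gives

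$$(\lambda+1)\,\mathbb E_\lambda[Yw'(Y)g(Y)]=he_1M_{\lambda+1}+te_2M_{\lambda+2}.$$

As $g''=t^2(w')^2g-txw'g$, it follows that

$$\mathbb E_\lambda g''(Y)=\frac{\lambda t^2e_2M_{\lambda+2}-hte_1M_{\lambda+1}}{\lambda+1}.$$

Substitution in (9) gives (5) and (6). ∎

Two lemmas prepare the proof of Theorem 2.2. The first is Laguerre's rule.

**Lemma A.1.** *Let $\kappa:(0,\infty)\to\mathbb R$ be continuous with at most $N$ zeros. Suppose that $K(\lambda):=\int_0^\infty e^{-\lambda x^2/2}\kappa(x)\,dx$ converges absolutely for $\lambda>\lambda_*$. Then $K$ has at most $N$ distinct zeros in $(\lambda_*,\infty)$.*

*Proof.* We show by induction that $K$ has no more zeros than $\kappa$ has sign changes. If there is no sign change, $K$ never vanishes. Otherwise, let $\kappa$ change sign at $x_0$. Then

$$\frac d{d\lambda}\Big(e^{\lambda x_0^2/2}K(\lambda)\Big)=\frac{e^{\lambda x_0^2/2}}2\int_0^\infty e^{-\lambda x^2/2}(x_0^2-x^2)\kappa(x)\,dx.$$

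The new integrand has one sign change fewer, and Rolle's theorem completes the induction. ∎

For the rest of this appendix, fix $h>0$ and put $Q:=\{p+iq:p\ge0,\ q>0\}$. For $t=p+iq\in Q$, define

$$\zeta(x):=hx+tw(x),\qquad F(x):=\int_0^x\cosh\zeta(y)\,w'(y)\,dy.$$

Since $\zeta$ is odd, folding the integral in (4) onto $(0,\infty)$ gives

$$M_\lambda(t)=c_\lambda\int_0^\infty e^{(1-\lambda)x^2/2}F'(x)\,dx,\qquad c_\lambda:=\sqrt\lambda\,e^{-h^2/(2\lambda)}.\tag{10}$$

In particular, $M_1(t)=c_1F(\infty)$.

**Lemma A.2.** *For $t\in Q$, we have $F(x)\ne0$ for $0<x\le\infty$. The continuous argument $\psi$ of $F$ with $\psi(0^+)=0$ is strictly increasing. The total angle $\Theta:=\psi(\infty)$ is finite and depends continuously on $t$.*

*Proof.* Write $\zeta=a+ib$, where $a=hx+pw$ and $b=qw$. Then $a(0)=0$, $a'>0$ and $b'=-i(\zeta'-a')$. Therefore

$$qF(x)=-i\big(\sinh\zeta(x)-I(x)\big),\qquad I(x):=\int_0^x\cosh\zeta(y)\,a'(y)\,dy.$$

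The identity $|\cosh\zeta|^2=\cosh^2a-\sin^2b$ gives $|\cosh\zeta|\le\cosh a$, with strict inequality almost everywhere. Hence $|I(x)|<\sinh a(x)$ for $x>0$. Also, $\operatorname{Re}(\cosh\zeta\,\overline{\sinh\zeta})=\cosh a\sinh a$. It follows that, for $0<x<\infty$,

$$\frac q{w'}\operatorname{Im}(F'\overline F)=\operatorname{Re}\big(\cosh\zeta\,(\overline{\sinh\zeta}-\overline I)\big)\ge\cosh a\,(\sinh a-|I|)>0.$$

So $F\ne0$ and $\psi'>0$ on $(0,\infty)$.

For $x=\infty$, put $g(r):=\exp\big(hw^{-1}(1-r)+p(1-r)\big)$. This integrable function decreases strictly from $\infty$ to $0$ on $(0,2)$. Substituting $w(x)=1-r$ in $2F(\infty)=\int_{\mathbb R}e^{\zeta}w'\,dx$ and using Fubini's theorem gives

$$-\operatorname{Im}\big(2e^{-iq}F(\infty)\big)=\int_0^2g(r)\sin(qr)\,dr=\int_0^2\frac{1-\cos qr}q\,|g'(r)|\,dr>0.$$

Thus $F(\infty)\ne0$.

Finally, $F(x)/w(x)$ extends to a continuous nonvanishing function of $(x,t)\in[0,\infty]\times Q$ that equals $1$ at $x=0$. Its argument, normalized to vanish at $x=0$, is therefore finite and jointly continuous. ∎

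*Proof of Theorem 2.2.* The claims are immediate for real $t\ge0$. By conjugation, it suffices to treat $t\in Q$.

As $\lambda\to\infty$, we have $Y\to0$ in probability. So $M_\lambda(t)$ is jointly continuous on $(0,\infty]\times Q$ if we put $M_\infty:=1$. Let

$$V:=\{t\in Q:M_\lambda(t)\ne0\text{ for all }\lambda\in[1,\infty]\}.$$

This set is open in $Q$, by compactness of $[1,\infty]$. For $t\in V$, let $\theta(\lambda)$ be the continuous argument of $M_\lambda(t)$ with $\theta(\infty)=0$. By (10) and Lemma A.2, $\theta(1)-\Theta$ is a continuous function of $t\in V$ with values in $2\pi\mathbb Z$. Hence

$$U:=\{t\in V:\theta(1)=\Theta\}$$

is both open and closed in $V$.

The set $U$ is nonempty. Indeed, if $q<\pi/2$, then $\operatorname{Re}\cosh\zeta=\cosh a\cos b>0$. Both $F$ and $M_\lambda$ then stay in the right half-plane, so $t\in U$.

Steps 1–3 prove the theorem for $t\in U$. Step 4 shows that $U=Q$.

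**Step 1: $\theta$ is strictly decreasing on $[1,\infty)$.** For $\eta\in\mathbb R$, let $N_\eta$ be the number of points of $\eta+\pi\mathbb Z$ in $(0,\Theta)$. By Lemma A.2, the function

$$\kappa_\eta:=\operatorname{Im}(e^{-i\eta}F)=|F|\sin(\psi-\eta)$$

has exactly $N_\eta$ zeros in $(0,\infty)$. For $\lambda>1$, integration by parts in (10) gives

$$\operatorname{Im}(e^{-i\eta}M_\lambda)=c_\lambda(\lambda-1)K_\eta(\lambda),\qquad K_\eta(\lambda):=\int_0^\infty xe^{(1-\lambda)x^2/2}\kappa_\eta(x)\,dx.\tag{11}$$

By Lemma A.1, there are at most $N_\eta$ values $\lambda>1$ with $\theta(\lambda)\in\eta+\pi\mathbb Z$.

Since $\theta(1)=\Theta$ and $\theta(\infty)=0$, the intermediate value theorem already supplies $N_\eta$ such values, at distinct levels of $\theta$. Therefore $\theta$ takes the value $\eta$ at most once on $(1,\infty)$. As $\eta$ was arbitrary, $\theta$ is injective there, and so it is strictly decreasing.

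**Step 2: extension to $0<\lambda<1$.** Take $\eta=\Theta$. Then $\kappa_\Theta(\infty)=0$ and $\kappa_\Theta'(x)=\mathcal O(e^{hx-x^2/2})$. Hence $\kappa_\Theta(x)=\mathcal O(e^{-cx^2/2})$ for every $c<1$. For this choice of $\eta$, the integral $K_\Theta$ converges absolutely and (11) holds for all $\lambda>0$.

Lemma A.1 allows $K_\Theta$ at most $N_\Theta$ zeros in $(0,\infty)$, and Step 1 found $N_\Theta$ of them in $(1,\infty)$. So $K_\Theta$ has no zero in $(0,1]$.

For $\lambda$ slightly greater than $1$, we have $\Theta-\pi<\theta(\lambda)<\Theta$, and hence $K_\Theta(\lambda)<0$. It follows that $K_\Theta<0$ on $(0,1]$. By (11),

$$\operatorname{Im}(e^{-i\Theta}M_\lambda)>0\qquad(0<\lambda<1).$$

Thus $M_\lambda\ne0$ for all $\lambda>0$. The argument $\theta$ extends smoothly to $(0,\infty)$, with $\Theta<\theta<\Theta+\pi$ on $(0,1)$.

**Step 3: the angle turned in a unit step.** Put $\tau:=\arg t\in(0,\pi/2]$ and $D(\lambda):=\theta(\lambda)-\theta(\lambda+1)$. Steps 1 and 2 give $D>0$ on $(0,\infty)$, and $D(\lambda)\to0$ as $\lambda\to\infty$. We claim that $D<2\tau$ everywhere.

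Dividing (6) by $M_\lambda$ and taking imaginary parts gives

$$-\theta'(\lambda)=r_1\sin\big(\tau-D(\lambda)\big)+r_2\sin\big(2\tau-D(\lambda)-D(\lambda+1)\big),$$

where $r_1,r_2>0$ depend on $\lambda$. If the claim fails, let $\lambda_1$ be the largest solution of $D(\lambda)=2\tau$. Then $0<D(\lambda_1+1)<2\tau\le\pi$, so

$$\theta'(\lambda_1)=r_1\sin\tau+r_2\sin D(\lambda_1+1)>0.$$

Step 1 gives $\theta'(\lambda_1+1)\le0$. Hence $D'(\lambda_1)>0$, which contradicts $D<2\tau$ on $(\lambda_1,\infty)$.

This proves the claim. The ratio $tM_{\lambda+1}/M_\lambda$ therefore has argument $\tau-D(\lambda)\in(-\tau,\tau)$, and (7) follows.

**Step 4: $U$ is closed in $Q$.** Let $t\in Q$ be a limit of points of $U$. Step 3 and continuity give

$$H(\lambda):=\operatorname{Re}\big(M_\lambda(t)\,\overline{tM_{\lambda+1}(t)}\big)\ge0\qquad(\lambda>0).$$

Suppose that $t\notin V$. Since $M_\infty=1$, there is a largest $\lambda_0\ge1$ with $M_{\lambda_0}(t)=0$. Then $H$ has an interior minimum at $\lambda_0$, so $H'(\lambda_0)=0$. But $M_{\lambda_0+1}(t)\ne0$, and (6) gives

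$$H'(\lambda_0)=-\alpha_{\lambda_0}\,|tM_{\lambda_0+1}(t)|^2-\beta_{\lambda_0}\,|t|^2H(\lambda_0+1)<0.$$

This contradiction shows that $t\in V$. Since $U$ is closed in $V$, we get $t\in U$.

The set $U$ is thus nonempty, open and closed in the connected set $Q$. Hence $U=Q$. ∎

## Appendix B. Proofs of Theorems 3.1–3.3

Let $f$ be a complex integrable function on $(-1,1)$ with $\int f=1$. Assume that $f$ does not vanish almost everywhere in any neighborhood of either endpoint. Put

$$M(t):=\int_{-1}^1e^{ty}f(y)\,dy,\qquad P(z):=\int_{-1}^1(z+y)^nf(y)\,dy.$$

We use the following theorem of Titchmarsh (1926). The function $M$ has infinitely many zeros $t_1,t_2,\dots$, and if they are listed with multiplicity in order of nondecreasing modulus, then

$$M(t)=\lim_{N\to\infty}\prod_{k\le N}(1-t/t_k).\tag{12}$$

The convergence is locally uniform, because $\sum|t_k|^{-2}<\infty$ for a function of exponential type. The next lemma is a standard argument of Hermite–Poulain type.

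**Lemma B.1.**

1. *If all zeros of $M$ have negative real part, then so do all zeros of $P$.*
2. *If all zeros of $M$ lie on the imaginary axis, then all zeros of $P$ lie on that axis and are simple.*

*Proof.* Write $\partial:=d/dz$. Then $P=M(\partial)z^n$, so (12) gives

$$P=\prod_{k\le n}(1-\partial/t_k)\,\widetilde P,\qquad\widetilde P:=\lim_{N\to\infty}\prod_{n<k\le N}(1-\partial/t_k)\,z^n.$$

All these polynomials are monic of degree $n$.

Consider one factor acting on $S(z)=\prod_j(z-z_j)$. It lowers the multiplicity of each zero of $S$ by exactly one. Any other zero of $S-S'/t_k$ solves

$$\sum_j\frac1{z-z_j}=t_k.\tag{13}$$

Suppose that every $\operatorname{Re}z_j\le0$. The left side of (13) then has positive real part for $\operatorname{Re}z>0$, and nonnegative real part for $\operatorname{Re}z=0$. In both parts of the lemma, the factors therefore keep all zeros in the closed left half-plane. The zeros of the limit $\widetilde P$ lie there too.

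In part 1, equation (13) also has no solution on the imaginary axis. The final $n$ factors thus remove all zeros from that axis.

In part 2, the reflected argument shows that all zeros stay on the axis. There, the left side of (13) has derivative $-\sum_j(z-z_j)^{-2}>0$, so every new zero is simple. The final $n$ factors leave no multiple zero. ∎

Write $P_{n,\lambda}(z):=\mathbb E_\lambda(z+W)^n$. Let $f_h$ be the density of $W$, which is positive on $(-1,1)$.

*Proof of Theorem 3.1.* Apply Lemma B.1 to $f_h$, using Theorem 2.2 when $h>0$ and Corollary 2.3 when $h=0$. Since $G_{\rho,\delta}(1)=1$, equation (3) gives the result for $\delta\le0$. The case $\delta>0$ follows from (8). ∎

*Proof of Theorem 3.2.* Let $h>0$ and $\operatorname{Re}c\ge0$. The function

$$f_h(y)+c\,\partial_hf_h(y)=\big[1+c\,(w^{-1}(y)-h/\lambda)\big]f_h(y)$$

is integrable, has integral one, and vanishes at no more than one point. By (5), its transform is $M_\lambda+c\gamma_\lambda tM_{\lambda+1}$.

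This transform equals $1$ at $t=0$. A zero elsewhere in $\operatorname{Re}t\ge0$ would give $c=-M_\lambda/(\gamma_\lambda tM_{\lambda+1})$, whose real part is negative by (7). So Lemma B.1 applies, and

$$P_{n,\lambda}(z)+c\,\partial_hP_{n,\lambda}(z)\ne0\qquad(\operatorname{Re}z\ge0,\ \operatorname{Re}c\ge0).\tag{14}$$

Comparing Taylor coefficients in (5) gives

$$\partial_hP_{n,\lambda}=n\gamma_\lambda P_{n-1,\lambda+1}.\tag{15}$$

The right side has no zero in $\operatorname{Re}z\ge0$, by Theorem 2.2 and Lemma B.1 (or trivially, if $n=1$). Therefore (14) forces $-P_{n,\lambda}/\partial_hP_{n,\lambda}$ to have negative real part. Equivalently,

$$\operatorname{Re}\frac{P_{n,\lambda}(z)}{P_{n-1,\lambda+1}(z)}>0\qquad(\operatorname{Re}z\ge0).\tag{16}$$

By (15) and (16), $\partial_h\log|P_{n,\lambda}(z)|>0$. Taking $s=e^{i\omega}$ in (3), so that $z=-i\cot(\omega/2)$, shows that $|G_{\rho,\delta}(e^{i\omega})|$ increases strictly with $h>0$. Continuity at $h=0$ and (8) finish the proof. ∎

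*Proof of Theorem 3.3.* By Corollary 2.3, Lemma B.1 and (3), the $n$ zeros are simple and lie on the unit circle. They are closed under conjugation and differ from $1$. So they have the stated form, and each $\omega_k$ is continuous in $\rho$.

The polynomial $G_{\rho,0}$ tends to $(1+s^n)/2$ as $\rho\to0^+$ and to $2^{-n}(1+s)^n$ as $\rho\to\infty$. These limits and the formula for $G_{1,0}$ give the three stated values.

Fix $\omega\in(0,\pi)$, and let $N$ count the integers $k\ge1$ with $(2k-1)\pi/n<\omega$. Note that $N\le\lfloor n/2\rfloor$. By the symmetry of $W$,

$$e^{-in\omega/2}G_{\rho,0}(e^{i\omega})=\sqrt{\frac{2\lambda}\pi}\int_0^\infty e^{-\lambda x^2/2}\operatorname{Re}\Big[\Big(\cos\frac\omega2+iw(x)\sin\frac\omega2\Big)^n\Big]dx.$$

The argument of the $n$th power increases strictly from $0$ to $n\omega/2$, so the integrand has exactly $N$ zeros. By Lemma A.1, $G_{\rho,0}(e^{i\omega})$ vanishes for at most $N$ values of $\rho$.

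Each of $\omega_1,\dots,\omega_N$ takes the value $\omega$, by the intermediate value theorem. They do so at different values of $\rho$, since the zeros are simple. Hence no $\omega_k$ takes the value $\omega$ twice. As $\omega$ was arbitrary, each $\omega_k$ is injective, and its limits show that it is increasing. ∎

## Appendix C. Proofs of Propositions 3.4 and 4.2

*Proof of Proposition 3.4.* Put $w_j(x):=2\Pr(X_j\le x)-1$. Equation (3) remains valid with $P_n$ replaced by $P(z):=\mathbb E\prod_{j=1}^n(z+w_j(X_0))$. We must find a zero of $P$ off the imaginary axis. By Hurwitz's theorem, it suffices to find one for a rescaled limit as $\epsilon\to0$. Both limits below hold coefficientwise, by dominated convergence.

In the first model, $w_j(x)=\operatorname{sign}(x)(1-e^{-|x|})$. With $L$ a standard Laplace variable,

$$\epsilon^{-5}P(\epsilon z)\to\mathbb E(z+L)^5=z(z^4+20z^2+120).$$

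The quadratic $y^2+20y+120$ has nonreal zeros, so this limit has zeros off the imaginary axis.

In the second model, put $\epsilon':=w'(0)\epsilon$ and let $\xi\sim\mathcal N(0,1)$. Then $P(z)=\mathbb E\big[(z+w(\xi/\epsilon))(z+w(\epsilon\xi))^{15}\big]$, and

$$(\epsilon')^{-15}P(\epsilon'z)\to\mathbb E\big[\operatorname{sign}(\xi)(z+\xi)^{15}\big]=\sqrt{2/\pi}\;T(z^2),$$

where

$$T(y):=\sum_{k=0}^7\binom{15}{2k+1}2^kk!\,y^{7-k}=15y^7+910y^6+24024y^5+\cdots.$$

The fifth derivative of $T$ is $2520(15y^2+260y+1144)$, and $260^2-4\cdot15\cdot1144=-1040<0$. By Rolle's theorem, $T$ has a nonreal zero. Its square roots lie off the imaginary axis. ∎

*Proof of Proposition 4.2.* For $\delta=0$ we follow Newman (1975). The function $\mathbb Ee^{u(R_0-\mathbb ER_0)}=e^{-nu/2}G_{\rho,0}(e^u)$ is even, entire and of exponential type. By Theorem 3.1, its zeros have the form $\pm iy_j$ with $y_j>0$. Hadamard's theorem gives, for real $u$,

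$$\mathbb Ee^{u(R_0-\mathbb ER_0)}=\prod_j\Big(1+\frac{u^2}{y_j^2}\Big)\le\exp\Big(u^2\sum_jy_j^{-2}\Big).$$

Comparing coefficients of $u^2$ in the equality shows that $\sum_jy_j^{-2}=v_{n,\rho}/2$.

By reflection, it remains to treat $h>0$ and $u>0$. The rational function $P_{n,\lambda}(z)/P_{n-1,\lambda+1}(z)-z$ has no pole in $\operatorname{Re}z\ge0$. It is bounded there, because both polynomials are monic. Its real part is positive on the imaginary axis by (16), and hence nonnegative throughout the half-plane by the maximum principle. At $z=\coth(u/2)$, this gives

$$\frac{P_{n-1,\lambda+1}(z)}{P_{n,\lambda}(z)}\le\tanh\frac u2\le\frac u2.$$

Now $\mathbb ER_0=1+n(1+\mathbb E_\lambda W)/2$, and (5) gives $\partial_h\mathbb E_\lambda W=\gamma_\lambda$. Using (3) and (15), we obtain

$$\partial_h\log\mathbb Ee^{u(R_0-\mathbb ER_0)}=n\gamma_\lambda\Big(\frac{P_{n-1,\lambda+1}(z)}{P_{n,\lambda}(z)}-\frac u2\Big)\le0.$$

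The bound at $h=0$ therefore holds for all $h>0$. ∎
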